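# Exact Magnification Control for Self-Organizing Maps on Tori of Any Dimension

Claude

*Autonomous unpublished manuscript*

**The known schemes for magnification control in self-organizing maps (SOM) are justified only for one-dimensional or factorizing data. We show that a form of winner-relaxing learning removes this restriction as its parameter κ approaches the stability border −1. The setting is an arbitrary smooth positive density P on the d-dimensional torus, a periodic lattice of the same dimension, and an ordered initial map. At the border, the continuum dynamics reduces to the porous medium equation. With a suitable annealing of κ, the weight density converges to a multiple of P^α for any prescribed α > 0, and no estimate of P is needed. We prove the corresponding law, neuron by neuron, for the stochastic online algorithm. Here the lattice side n tends to infinity before the learning time does, the learning rate is polynomially small, and the neighborhood covers n^γ lattice spacings with 0 < γ < 1/2. For a fixed κ > −1 and d ≥ 2, in contrast, the continuum equilibria of this rule have no magnification exponent valid for all densities.**

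## 1 Introduction

A self-organizing map (Kohonen, 1995) represents a data density $P$ by weight vectors attached to a lattice of neurons. If the weight density $\rho$ satisfies $\rho\propto P^\alpha$, then $\alpha$ is called the *magnification exponent*. Different tasks call for different exponents. The value $\alpha=1$ makes all neurons win equally often and maximizes the output entropy, whereas smaller values give more room to rare inputs.

Villmann and Claussen (2006) arranged the methods for controlling $\alpha$ into three classes: localized, winner-relaxing, and concave-convex learning. They also named the principal obstacle to their use. For the SOM, every control law was derived for a chain of neurons, and it carries over only to higher-dimensional problems that factorize. Correlated multidimensional data have accordingly been called "forbidden" (Merényi, Jain, & Villmann, 2007), and no universal law was expected for them (Claussen, 2005).

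In this article we show that such a law exists. The mean learning step of a SOM has two parts. One equalizes the winning probabilities. The other is an elastic tension of the lattice, and this part makes the weight density depend nonlocally on $P$. Winner-relaxing learning multiplies the tension by $1+\kappa$ and leaves the first part unchanged. At $\kappa=-1$ the continuum dynamics can be solved in every dimension, and a local learning rate computed from the weights alone selects any positive exponent. We then prove that the online algorithm follows this solution on large lattices when a small positive tension is retained.

Throughout, the data have a smooth positive density on a torus, the lattice has the dimension of the data, and learning starts from an ordered map, for instance the regular grid. The density need not factorize or be close to uniform.

Section 2 fixes the notation, and section 3 reviews earlier work. Section 4 gives the learning rule and the results, and section 5 discusses their scope. The two longer proofs are in the appendixes.

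## 2 Basic Concepts and Notations

Let $d\ge1$, and let $P$ be a smooth, strictly positive probability density on $\mathbb T=\mathbb R^d/\mathbb Z^d$. Functions on $\mathbb T$ are regarded as periodic functions on $\mathbb R^d$. With $a=1/n$, the neurons are the $N=n^d$ points of $\Lambda=a\mathbb Z^d$ modulo $\mathbb Z^d$. Their weights satisfy $w_{r+k}=w_r+k$ for $k\in\mathbb Z^d$. A stimulus $v$ is mapped to the winner

$$s(v)=\operatorname*{argmin}_{r\in\Lambda}|v-w_r|. \tag{2.1}$$

The receptive field $R_r=\{v:s(v)=r\}$ has volume $|R_r|$ and winning probability $p_r=\int_{R_r}P$. The weight density at neuron $r$ is $\rho_r=1/(N|R_r|)$. We call the weights *topology preserving* if their piecewise linear interpolation on the standard triangulation of $\Lambda$ is a homeomorphism.

The neighborhood function is Gaussian:

$$h(x)\propto e^{-|x|^2/2\sigma^2},\qquad \sum_{x\in\Lambda}h(x)=1,\qquad \sigma=n^{\gamma}a,\qquad 0<\gamma<\tfrac12 . \tag{2.2}$$

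For $z\in\mathbb Z^d$ we write $\nabla_zf(r)=(f(r+az)-f(r))/a$. Further, $\nabla_l=\nabla_{e_l}$ and $\nabla^a=(\nabla_1,\dots,\nabla_d)$.

In the continuum, an *ordered map* is a smooth $\phi:\mathbb R^d\to\mathbb R^d$ such that $\phi-\mathrm{id}$ is periodic and the Jacobian matrix $A=\nabla\phi$ has determinant $J>0$. Being a proper local diffeomorphism, it is a diffeomorphism. Its weight density is given by $\rho(\phi(r))=1/J(r)$. The target of magnification control is

$$\rho^{(\alpha)}=P^\alpha\Big/\int_{\mathbb T}P^\alpha . \tag{2.3}$$

## 3 Magnification and Magnification Control in SOM

### 3.1 Chains of Neurons.

Ritter and Schulten (1986) obtained $\alpha=2/3$ for a chain by expanding the mean learning step. Dersch and Tavan (1995) treated neighborhoods of finite range. The same expansion gives the control laws in Table 1.

**Table 1:** Control Laws for a Chain of Neurons.

| Approach | Magnification | Reference |
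|---|---|---|
| Localized, rate $\propto P^m$ | $2(1+m)/3$ | Bauer, Der, and Herrmann (1996) |
| Winner-relaxing | $2/(3+\kappa)$ | Claussen (2005), extending a rule of Kohonen (1991) |
| Concave-convex, power $\xi$ | $2/(2+\xi)$ | Zheng and Greenleaf (1996); Villmann and Claussen (2006) |

### 3.2 Higher Dimensions.

Ritter and Schulten (1986) also derived, formally, an equilibrium equation for two-dimensional maps. They found local laws only in special cases. For the rigorous theory of the SOM and its difficulties when $d\ge2$, see Cottrell, Fort, and Pagès (1998). Merényi et al. (2007) simulated localized learning on correlated data and found that the achieved exponent differs from the intended one.

The closest precursor is Claussen (2005). He observed that $\kappa=-1$ gives $\alpha=1$ for a chain, and he reported nearly maximal entropy in two-dimensional simulations with a product density. Other approaches to equal winning probabilities alter the winner rule or the receptive fields (DeSieno, 1988; van Hulle, 2000). The laws derived for the neural gas apply in any dimension, but that network has no lattice (Martinetz, Berkovich, & Schulten, 1993).

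We use two ideas from other fields. Prescribing a Jacobian determinant by integrating a flow is due to Moser (1965), and Gastner and Newman (2004) drive such a flow by diffusion. Proving convergence of a nonlinear scheme from consistency and linearized stability goes back to Strang (1964).

## 4 Controlling the Magnification in Arbitrary Dimension

### 4.1 The Learning Rule and Its Magnification Law.

At each step, an independent stimulus $v\in[0,1)^d$ is drawn from $P$. With $s=s(v)$, the weights change by

$$\triangle w_r=\epsilon_s\Big[\sum_{k\in\mathbb Z^d}h(s+k-r)(v+k-w_r)-\kappa\,\mathbf 1_{r-s\in\mathbb Z^d}\sum_{j\in\Lambda}h(j-s)(w_s-w_j)\Big]. \tag{4.1}$$

The first sum is Kohonen's rule on the torus. The second is the winner-relaxing term $R(\mu,\kappa)$ of Villmann and Claussen (2006). Its free diagonal parameter is fixed here by $\mu+\kappa=\kappa\sum_jh(j-s)$, so that $v$ cancels from the term.

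The local learning rate is

$$\epsilon_s=\epsilon_0\,P(w_s)^m J_s^{\,\beta},\qquad J_s=\Big|\det\Big(\frac{w_{s+ae_l}-w_{s-ae_l}}{2a}\Big)_{l=1}^d\Big|, \tag{4.2}$$

with $m\in\mathbb R$ and $\beta>-1$. A step is skipped if its rate is undefined. The factor $P^m$ is the usual localized learning, while $J_s$ depends only on the weights adjacent to the winner. We put

$$\delta=1+\kappa,\qquad b=1+\beta,\qquad \alpha=\frac{1+m}{1+\beta}. \tag{4.3}$$

Each step advances the learning time $t$ by $\tau=\epsilon_0\sigma^2/N$, and $\kappa$ may depend smoothly on $t$. A schedule is *$c$-admissible* on an interval starting at $0$ if, on that interval,

$$0<\delta\le c,\qquad |\dot\delta|\le c\,\delta,\qquad \int\delta\,dt\le c . \tag{4.4}$$

A constant $\delta\le c$ is admissible up to time $c/\delta$. For $c\le1$, the annealed schedule $\delta=c^2e^{-ct}$ is admissible for all time.

**Theorem 1.** *Let $P$ be a smooth positive density on $\mathbb T$, let $\phi_0$ be an ordered map, and let $m\in\mathbb R$ and $\beta>-1$. There are constants $c,C>0$, depending only on these data, with the following property.*

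*Fix $T<\infty$, a $c$-admissible schedule on $[0,T]$, and $0<\gamma<1/2$. Let $n$ be sufficiently large and $0<\epsilon_0\le n^{-d-7}$, and start rule (4.1) from $w_r=\phi_0(r)$. Then, with probability at least $1-e^{-\sqrt n}$, at every step with $t\le T$ the weights are topology preserving and*

$$\max_r\Big|\frac{\rho^{(\alpha)}(w_r)}{\rho_r}-1\Big|\le C\big(e^{-ct}+\delta(t)\big). \tag{4.5}$$

*If $\alpha=1$, the same bound holds for $\max_r|Np_r-1|$.*

For the annealed schedule, the right side tends to zero exponentially. The law is therefore exact in the limit $n\to\infty$ followed by $t\to\infty$. Three cases are of particular interest.

1. For $m=\beta=0$, winner enhancement alone equalizes all winning probabilities. The entropy deficit $\sum_rp_r\log(Np_r)$ is at most $\max_r|Np_r-1|^2$, so the map becomes information optimal.
2. For $m=0$ and $\beta=1/\alpha-1$, any $\alpha>0$ is obtained without evaluating or estimating $P$.
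3. If $P$ is available, $m\le-1$ also gives zero and inverted magnification.

We derive Theorem 1 from the next two results.

### 4.2 The Continuum Limit.

The continuum form of rule (4.1) is

$$\partial_t\phi=A\,\nabla Q+\frac\delta2\,Q\,\Delta\phi,\qquad Q=P(\phi)^{1+m}J^{\,b}. \tag{4.6}$$

The second term is the tension of the lattice.

**Theorem 2.** *Let $\delta$ be smooth and positive on $[0,T]$, and let $\phi$ be a smooth solution of (4.6) on $[0,T]$ consisting of ordered maps. Fix $0<\gamma<1/2$. Let $n$ be sufficiently large and $0<\epsilon_0\le n^{-d-7}$, and start rule (4.1) from $w_r=\phi(0,r)$. Then, with probability at least $1-e^{-\sqrt n}$, at every step with $t\le T$,*

$$\max_r\big(|w-\phi|+|\nabla^a(w-\phi)|\big)\le n^{-\gamma}. \tag{4.7}$$

*On this event the weights are topology preserving and, uniformly in $r$ and $t$,*

$$N|R_r|=J+O(n^{-\gamma}),\qquad Np_r=P(\phi)J+O(n^{-\gamma}). \tag{4.8}$$

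The proof is given in appendix B. It does not require $\delta$ to be small. For $\kappa=m=\beta=0$, it justifies the time-dependent Ritter–Schulten equation for Kohonen's original algorithm, for as long as that equation has a smooth ordered solution.

### 4.3 Winner Enhancement at the Stability Border.

Consider

$$\theta=P(\phi)^\alpha J,\qquad\text{so that}\qquad Q=\theta^b .$$

Its mean is $\bar\theta=\int_{\mathbb T}P^\alpha$, and $\theta/\bar\theta=(\rho^{(\alpha)}/\rho)\circ\phi$. Hence the magnification law says that $\theta$ is constant.

If $\partial_t\phi=Au$ for a vector field $u$, then $\partial_tA=(u\cdot\nabla)A+A\nabla u$. The chain rule and Jacobi's formula give

$$\partial_t\theta=\operatorname{div}(\theta u). \tag{4.9}$$

For $\kappa=-1$ we have $u=\nabla\theta^b$, and therefore

$$\partial_t\theta=\frac{b}{b+1}\,\Delta\,\theta^{\,b+1}. \tag{4.10}$$

This is the porous medium equation. Both $P$ and the geometry of the map have dropped out, except through the initial value.

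At $\kappa=-1$, however, shear deformations are not damped, and Theorem 2 does not apply. We need the following statement about the singular perturbation $\delta>0$.

**Theorem 3.** *For $P,\phi_0,m,\beta$ as in Theorem 1, there are $c,C>0$ with the following property. For every $c$-admissible schedule, equation (4.6) has a smooth ordered solution with initial value $\phi_0$ on the whole interval of the schedule, and*

$$\sup_r|\theta/\bar\theta-1|\le C\big(e^{-ct}+\delta(t)\big). \tag{4.11}$$

*If the interval is $[0,\infty)$, then $\phi(t)$ converges in $C^3$ to a diffeomorphism whose weight density is exactly $\rho^{(\alpha)}$.*

The proof is given in appendix A.

*Proof of Theorem 1.* Apply Theorem 2 to the solution from Theorem 3. Equations (4.7) and (4.8) give $\rho^{(\alpha)}(w_r)/\rho_r=\theta/\bar\theta+O(n^{-\gamma})$. For $\alpha=1$ they give the same expression for $Np_r$. For large $n$ the error is smaller than $\min_{[0,T]}\delta$, so (4.11) yields (4.5). ∎

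### 4.4 Away from the Border.

For $\kappa=-1$, the ordered equilibria of (4.6) are exactly the ordered maps with $\rho=\rho^{(\alpha)}$. No larger $\kappa$ gives a law of this kind.

**Proposition 4.** *Let $d\ge2$, and fix $\kappa>-1$, $\beta>-1$, and $m\ne-1$. There is no exponent $\alpha'$ such that $\rho\propto P^{\alpha'}$ holds for all smooth positive $P$ and all ordered equilibria of (4.6).*

*Proof.* Let $f$ be smooth, periodic, and small. The linear equations $\operatorname{div}(e^f\nabla\phi^i)=0$ have a unique solution with $\phi-\mathrm{id}$ periodic and of mean zero. It depends smoothly on $f$ and is ordered. Define a probability density $P$ by $Q=\text{const}\cdot e^{\delta f/2}$. Then $\phi$ is an equilibrium of (4.6). With $\alpha_1=2(1+m)/(2b+\delta)$,

$$\log\big(P(\phi)^{\alpha_1}J\big)=\frac{\delta}{2b+\delta}\,(f+\log J)+\text{const}. \tag{4.12}$$

If $f$ is nonconstant and depends on one coordinate only, then $J\propto e^{-f}$. This forces $\alpha'=\alpha_1$, in agreement with Table 1.

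Now take $f=-\varepsilon\Delta g$ with $g$ smooth and periodic. Then $\phi=\mathrm{id}+\varepsilon\nabla g+\varepsilon^2\phi_2+O(\varepsilon^3)$, where $\Delta\phi_2=\nabla^2g\,\nabla\Delta g$. Consequently,

$$\Delta(f+\log J)=\varepsilon^2\Delta\big(\operatorname{div}\phi_2-\tfrac12|\nabla^2g|^2\big)+O(\varepsilon^3)=\varepsilon^2\big(|\nabla\Delta g|^2-|\nabla^3g|^2\big)+O(\varepsilon^3).$$

For $g=\sin2\pi r_1+\sin2\pi(r_1+r_2)$, the last bracket equals $2(2\pi)^6$ at $r=0$. Thus (4.12) is not constant for small $\varepsilon\neq0$, and $\alpha_1$ fails too. ∎

## 5 Discussion

In one dimension, $\kappa=-1$ appears merely as the end of a range of exponents. In higher dimensions, it is the only point of that range at which the power law survives. The two mechanisms then have separate roles: winner enhancement makes the magnification local, and the local learning rate sets its exponent. Table 2 compares the continuum results.

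**Table 2:** Magnification of the Ordered Equilibria of Equation (4.6), for $m\neq-1$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Fixed $\kappa>-1$ | $\dfrac{2(1+m)}{3+\kappa+2\beta}$ | no universal exponent |
| $\kappa=-1$, reached by admissible annealing | $\dfrac{1+m}{1+\beta}$ | $\dfrac{1+m}{1+\beta}$ |

Theorem 1 lets the lattice grow before the learning time does. It says nothing about $t\to\infty$ on a fixed lattice, or about a constant $\delta$ beyond time $c/\delta$. The constant $c$ depends on the data, and we have not optimized the bound on $\epsilon_0$. The proof also uses our choice of the diagonal parameter. The customary choice $\mu=0$ adds an unsmoothed centroid term, which our estimates do not cover. Free boundaries, disordered initial states, and lattices of lower dimension than the data are not treated.

## Appendix A: Magnification Law of the Continuum Dynamics

In this appendix we prove Theorem 3. We write $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(\mathbb T)$. Constants do not depend on time or on the schedule.

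We use the standard product, commutator, and composition estimates (Taylor, 1996, ch. 13). For $j-1>d/2$, the space $H^{j-1}$ is an algebra, and

$$\|\partial^\nu(fg)-f\partial^\nu g\|_0\le C\|\nabla f\|_{j-1}\|g\|_{j-1}\qquad(|\nu|\le j). \tag{A.1}$$

If $\Psi$ is smooth and $f$ takes values in a fixed compact set, then $\|\Psi(\cdot,f)\|_j\le C(1+\|f\|_j)$. The 1 can be omitted when $\Psi(\cdot,0)=0$.

### A.1 The Solution for δ = 0.

Let $\Theta$ solve (4.10) with initial value $P(\phi_0)^\alpha\det\nabla\phi_0$. The maximum principle confines $\Theta$ to the range of this positive function, so the equation is uniformly parabolic. Its solution is global and smooth, with all derivatives bounded uniformly in time (Ladyzhenskaya, Solonnikov, & Ural'tseva, 1968, ch. V).

Multiplying by $\Theta-\bar\theta$ and using Poincaré's inequality gives exponential decay in $L^2$. By $\|f\|_j^2\le C\|f\|_0\|f\|_{2j}$, there is then $c_0>0$ with

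$$\|\Theta-\bar\theta\|_j\le C_je^{-c_0t}\qquad\text{for all }j. \tag{A.2}$$

Let $W$ solve the linear transport equation $\partial_tW=\nabla W\,\nabla\Theta^b$ with $W(0)=\phi_0$. Its velocity is integrable in time in every $C^j$. Hence $W$ is ordered, and $W-\mathrm{id}$ is bounded in every $C^j$ uniformly in time.

By (4.9), the functions $P(W)^\alpha\det\nabla W$ and $\Theta$ solve the same linear first-order equation with the same initial value. They therefore coincide. Thus $W$ solves (4.6) with $\delta=0$, and $\det\nabla W$ is bounded away from zero.

### A.2 Estimates for δ > 0.

Equation (4.6) is quasilinear, with principal symbol

$$-QA\big(\tfrac\delta2|k|^2I+b\,kk^{\mathsf T}\big)A^{-1}.$$

Its eigenvalues are negative, so the system is parabolic in Petrovskii's sense. A smooth solution exists for a short time. It continues as long as $\phi-\mathrm{id}$ is bounded in $C^3$ and $J$ and $\delta$ stay away from zero (Eidelman, 1969; Taylor, 1996, ch. 15).

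Apply (4.9) with $u=\nabla Q+\frac\delta2QA^{-1}\Delta\phi$. The expressions $\operatorname{div}(A^{-1}\Delta\phi)$ and $\Delta\log\theta$ contain third derivatives of $\phi$ only through the same term, $\operatorname{tr}(A^{-1}\Delta A)$. Therefore

$$\partial_t\theta=\big(b+\tfrac\delta2\big)\operatorname{div}(Q\nabla\theta)+\tfrac\delta2\,\mathcal R(\phi,\nabla\phi,\nabla^2\phi), \tag{A.3}$$

where $\mathcal R$ is smooth for $J>0$ and periodic in its first argument. This cancellation allows us to estimate $\theta$ and $\phi$ in the same Sobolev space.

Put $y=\phi-W$ and $z=\theta-\Theta$. Both vanish initially, and $z$ has mean zero. They satisfy

$$\partial_ty=(\nabla Q\cdot\nabla)y+\tfrac\delta2Q\Delta y+\nabla W\,\nabla(Q-\Theta^b)+\tfrac\delta2Q\Delta W,$$

$$\partial_tz=\big(b+\tfrac\delta2\big)\operatorname{div}(Q\nabla z)+f,$$

where

$$f=b\operatorname{div}\big((Q-\Theta^b)\nabla\Theta\big)+\tfrac\delta2\big(\operatorname{div}(Q\nabla\Theta)+\mathcal R\big).$$

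Fix an integer $k>d/2+3$, and assume $\delta\le1$. We work on the maximal interval on which

$$\|y\|_k+\|z\|_k\le\varepsilon , \tag{A.4}$$

where $\varepsilon\le1$ is small and fixed. There $J$ and $\theta$ lie in a compact subset of $(0,\infty)$, and $\phi-\mathrm{id}$ is bounded in $C^3$. The composition estimate gives

$$\|Q-\Theta^b\|_j\le C\|z\|_j,\qquad \|\nabla Q\|_{j-1}\le C(e^{-c_0t}+\|z\|_j)\qquad(k-1\le j\le k+1).$$

For $j=k-1$ and $j=k$, it also gives

$$\|f\|_{j-1}\le Ce^{-c_0t}\|z\|_j+C\delta(1+\|y\|_{j+1}).$$

Take the $H^j$ inner product of the equation for $z$ with $z$, and integrate by parts once. By (A.1), the commutator with $Q$ contributes at most $C(e^{-c_0t}+\varepsilon)\|z\|_j\|z\|_{j+1}$. The source contributes at most $C\|f\|_{j-1}\|z\|_{j+1}$. For small $\varepsilon$, the inequalities of Poincaré and Young give some $c_1>0$ with

$$\frac{d}{dt}\|z\|_j^2+2c_1\|z\|_{j+1}^2\le Ce^{-c_0t}\|z\|_j^2+C\delta^2\big(1+\|y\|_{j+1}^2\big),\qquad j=k-1,k. \tag{A.5}$$

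Next take the $H^k$ inner product of the equation for $y$ with $y$. By (A.1) and integration by parts, its four terms contribute at most

$$C\|\nabla Q\|_k\|y\|_k^2,\qquad \delta\big(C\|y\|_k^2-C^{-1}\|y\|_{k+1}^2\big),\qquad C\|z\|_{k+1}\|y\|_k,\qquad C\delta\|y\|_k .$$

Since $\|y\|_k\le1$, we obtain, after decreasing $c_1$ if necessary,

$$\frac{d}{dt}\|y\|_k^2+c_1\delta\|y\|_{k+1}^2\le Ce^{-c_0t}\|y\|_k^2+C\big(\|z\|_{k+1}+\delta\big). \tag{A.6}$$

### A.3 Conclusion.

Let $c\le\min(1,c_0,c_1/2)$, and set

$$\mathcal E=\delta^{-1}\|z\|_k^2+K\|y\|_k^2 .$$

Choose $K$ so large that the dissipation in (A.6) absorbs the term $C\delta\|y\|_{k+1}^2$ arising from (A.5). Using $|\dot\delta|\le c_1\delta/2$, we get

$$\dot{\mathcal E}\le Ce^{-c_0t}\mathcal E-c_1\delta^{-1}\|z\|_{k+1}^2+C\|z\|_{k+1}+C\delta\le Ce^{-c_0t}\mathcal E+C\delta .$$

Gronwall's inequality gives $\mathcal E\le C\int\delta\,dt\le Cc$. For small $c$, this improves (A.4) to $\varepsilon/2$. Hence the solution exists, is ordered, and satisfies (A.4) on the whole interval of the schedule.

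Now use (A.5) with $j=k-1$. The function $Y=\delta^{-2}\|z\|_{k-1}^2$ satisfies

$$\dot Y\le(Ce^{-c_0t}-c_1)Y+C,\qquad Y(0)=0,$$

so it is bounded. Thus $\|z\|_{C^1}\le C\delta$. Together with (A.2), this proves (4.11).

It also shows that $\sup|\partial_t\phi|\le C(e^{-c_0t}+\delta)$, which is integrable. On $[0,\infty)$, therefore, $\phi(t)$ converges uniformly, and by (A.4) it converges in $C^3$. Since $\delta$ is integrable and Lipschitz, it tends to zero. The limit has $J>0$ and $\theta=\bar\theta$, which completes the proof. ∎

## Appendix B: Continuum Limit of the Online Algorithm

In this appendix we prove Theorem 2. Constants may depend on the data of the theorem, but not on $n$ or $\epsilon_0$, and $n$ is taken large. Put

$$\zeta=a/\sigma=n^{-\gamma},\qquad X(\eta)=\max_r\big(|\eta|+|\nabla^a\eta|\big).$$

Because $0<\gamma<1/2$, we have $a\le\sigma\le\zeta$ and $\sigma/\zeta=\sigma^2/a\to0$. We consider weights $w=\phi(t)+\eta$ with $\eta$ periodic and $X(\eta)\le2\zeta$.

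### B.1 Receptive Fields and the Mean Learning Step.

The interpolation of $w$ differs from the bi-Lipschitz map $\phi(t)$ by a function with Lipschitz constant $O(\zeta)$. It is therefore a homeomorphism with uniform bi-Lipschitz bounds. In particular, $|w_r-w_s|\ge|r-s|/C$, and every point lies within $Ca$ of a weight.

Consequently there is a fixed finite set $S\subset\mathbb Z^d\setminus\{0\}$, containing all $\pm e_l$, such that up to a null set

$$R_s=w_s+aV(Y),\qquad Y=(\nabla_zw(s))_{z\in S},\qquad V(Y)=\{y:2y\cdot Y_z\le|Y_z|^2\text{ for all }z\in S\}.$$

For a matrix $B$, write $Y^B=(Bz)_{z\in S}$. We take $S$ large enough that $V(Y^B)$ is the Voronoi cell of the lattice $B\mathbb Z^d$ whenever $B$ is near a value of $A$. That cell is centrally symmetric and has volume $\det B$.

Define

$$q_s=\frac{\epsilon_s}{\epsilon_0}\int_{V(Y)}P(w_s+ay)\,dy,\qquad u_s=\frac{\epsilon_s}{\epsilon_0}\int_{V(Y)}y\,P(w_s+ay)\,dy .$$

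These are fixed functions $\mathcal Q(a,w_s,Y)$ and $\mathcal U(a,w_s,Y)$, and

$$\mathcal Q(0,x,Y^B)=P(x)^{1+m}(\det B)^b,\qquad \mathcal U(0,x,Y^B)=0. \tag{B.1}$$

**Lemma B.1.** *The functions $\mathcal Q$, $\mathcal U$, and $|V(Y)|$ have bounded, Lipschitz first derivatives for $0\le a\le1$, all $x$, and $Y$ in a fixed neighborhood of the compact set $\{Y^{A(t,r)}\}$.*

*Proof.* On a small compact neighborhood, the points $0$ and $Y_z$ are distinct, $V(Y)$ lies in a fixed ball, and $\epsilon_s/\epsilon_0$ is smooth. The bounding hyperplanes are distinct. For smooth $f$, with $F_z$ the face belonging to $z$,

$$\frac{\partial}{\partial Y_z}\int_{V(Y)}f\,dy=\int_{F_z}f(y)\,\frac{Y_z-y}{|Y_z|}\,dS(y).$$

If the hyperplanes for $z$ and $z'$ meet, then $0,Y_z,Y_{z'}$ are distinct points of a sphere. They are not collinear, so the hyperplanes are transversal. By compactness, their angle is bounded below whenever they come sufficiently close to each other within the fixed ball.

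Change $Y$ by $O(\varepsilon)$, and identify the old and new hyperplanes for $z$ by a rigid motion within $O(\varepsilon)$ of the identity. By the angle bound, $F_z$ changes only inside finitely many slabs of width $O(\varepsilon)$. The face integral is thus Lipschitz in $Y$, even when faces appear or disappear. The dependence on $a$ and $x$ enters only through smooth factors and integrands. ∎

In particular, (4.7) implies (4.8) and topology preservation. It remains to prove (4.7).

Introduce the operators

$$Hf(r)=\sum_xh(x)f(r+x),\qquad D=\sigma^{-2}(H-I),\qquad G_jf(r)=\sigma^{-2}\sum_xh(x)\,x_jf(r+x),$$

$$\Gamma(f,g)(r)=\sigma^{-2}\sum_xh(x)\big(f(r+x)-f(r)\big)\big(g(r+x)-g(r)\big).$$

Integrate (4.1) over the receptive fields, splitting $v-w_r=(v-w_s)+(w_s-w_r)$. The mean step is exactly $\tau F(t,w)$, where

$$F(t,w)=\delta\,q\,Dw+\Gamma(q,w)+\frac\zeta\sigma\,Hu . \tag{B.2}$$

### B.2 Linear Estimates.

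Fix an exponent

$$p>\frac{2(d+3)}{\min(\gamma,1-2\gamma)} .$$

For periodic lattice functions, define

$$\|f\|=\Big(\frac1N\sum_{r\in\Lambda/\mathbb Z^d}|f(r)|^p\Big)^{1/p},\qquad \|f\|_{(1)}=\|f\|+\|\nabla^af\|,\qquad \|f\|_{(2)}=\|f\|+\|Df\| .$$

The function $h$ is even, and $\sum_xh(x)|x|^j\le C_j\sigma^j$. Also, $\|f(\cdot+x)-f\|\le C|x|\|\nabla^af\|$. For a Lipschitz function $\chi$, it follows that

$$\|G_jf\|+\|\Gamma(\chi,f)\|\le C\|\nabla^af\|,\quad \|G_j(\chi f)-\chi G_jf\|\le C\|f\|,\quad \|H(\chi f)-\chi Hf\|\le C\sigma\|f\|. \tag{B.3}$$

We represent lattice functions by the wave vectors $k\in2\pi\mathbb Z^d\cap(-\pi n,\pi n]^d$ and use the following classical result.

*Multiplier theorem.* Let $M(\omega,k)$ be smooth on $\mathbb R\times\mathbb R^d$, with $|\omega|^i|k|^{|\nu|}|\partial_\omega^i\partial_k^\nu M|\le K$ for $i\le1$ and $|\nu|\le d$. Then the Fourier multiplier $M$ has norm at most $C_{p,d}K$ on $L^p(\mathbb R\times\Lambda/\mathbb Z^d)$.

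This combines three facts. The first is the Marcinkiewicz theorem (Stein, 1970, ch. IV). The second is restriction to $\mathbb R\times\mathbb T$ (de Leeuw, 1965). The third, applied in each coordinate, is the uniform equivalence of the continuous and the $n$-point $L^p$ norms for trigonometric polynomials with $n$ consecutive frequencies (Zygmund, 1959, ch. X, §7).

Put $g=e^{-\sigma^2|k|^2/2}$ and $\psi=(1-g)/\sigma^2$. By Poisson summation, $H$, $G_j$, and $D$ have symbols $g$, $ik_jg$, and $-\psi$, and $\sigma^{-2}\sum_xh(x)xx^{\mathsf T}=I$, all up to errors $O(n^Ce^{-n^{2\gamma}})$. The resulting operator errors are smaller than any power of $1/n$ and are absorbed below. The symbol of $\nabla_l$ is $ik_l\,\iota(ak_l)$, where $\iota(x)=(e^{ix}-1)/(ix)$ has bounded derivatives of all orders.

**Lemma B.2.** *For every $\varepsilon>0$ and all sufficiently large $n$,*

$$\|H\nabla_j\nabla_l\eta\|+\|G_j\nabla_l\eta\|+\sigma\|G_i\nabla_j\nabla_l\eta\|\le C\|\eta\|_{(2)}, \tag{B.4}$$

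$$\|\nabla^a\eta(\cdot+x)-\nabla^a\eta\|\le C(|x|+\sigma/\zeta)\|\eta\|_{(2)}\qquad(x\in\Lambda), \tag{B.5}$$

$$\|\eta\|_{(1)}\le\varepsilon\|\eta\|_{(2)}+C_\varepsilon\|\eta\|. \tag{B.6}$$

*Proof.* Divide each symbol in (B.4) by $1+\psi$, and put $y=\sigma k$. Up to a constant, the quotient is a product of $\psi/(1+\psi)$, factors $\iota(\zeta y_l)$, and a function $y^\nu/(e^{|y|^2/2}-1)$ with $|\nu|=2$ or $3$. Since $|k|^{|\nu|}|\partial^\nu\psi|\le C_\nu\psi$ for every $\nu$, the multiplier theorem applies uniformly in $n$. This proves (B.4).

Now write $\eta=H\eta-\sigma^2D\eta$. The discrete gradient of the second part has norm at most $C(\sigma/\zeta)\|D\eta\|$. The second differences of the first part are bounded by (B.4). This proves (B.5).

For (B.6), use the same splitting and $\sigma/\zeta\to0$. Apply to $f=H\eta$ the elementary inequality $\|\nabla_lf\|\le x\|\nabla_l\nabla_lf\|+2\|f\|/x$, valid for positive multiples $x$ of $a$. ∎

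The principal part of the linearization of $F$ will turn out to be

$$\mathcal L\eta=\delta Q\,D\eta+bQ\sum_{j,l}\big(A^{-1}G_j\nabla_l\eta\big)_l\,Ae_j .$$

For $t_1\le T$ and $\lambda\ge1$, let $[f]=\big(\int_0^{t_1}e^{-p\lambda t}\|f(t)\|^pdt\big)^{1/p}$. Define $[f]_{(1)}$ and $[f]_{(2)}$ in the same way.

**Lemma B.3.** *There are $C$ and $\lambda_0$ such that, for large $n$, all $\lambda\ge\lambda_0$, all $t_1\le T$, and every $\eta$ that is Lipschitz in time with $\eta(0)=0$,*

$$\lambda[\eta]+[\eta]_{(2)}\le C\,[\partial_t\eta-\mathcal L\eta]. \tag{B.7}$$

*Proof.* First freeze $Q$, $A$, and $\delta$. Conjugation with $A$ reduces the problem to $A=I$. Replace $\mathcal L$ by the operator with symbol $-Q(\delta\psi I+bg\,kk^{\mathsf T})$. The function $\iota(\zeta y_l)-1$ equals $\zeta y_l$ times a function with bounded derivatives. As in the proof of (B.4), the replacement therefore costs at most $C\zeta\|\eta\|_{(2)}$, which the left side of (B.7) absorbs.

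Extend the forcing by zero outside $[0,t_1]$. With $\Pi=kk^{\mathsf T}/|k|^2$, the function $e^{-\lambda t}\eta$ is obtained from the equally weighted forcing by the smooth multiplier

$$M=\frac{I-\Pi}{\lambda+i\omega+\psi_1}+\frac{\Pi}{\lambda+i\omega+\psi_2},\qquad \psi_1=Q\delta\psi,\qquad \psi_2=\psi_1+Qbg|k|^2 .$$

Both $\psi_i$ are comparable to $\psi$ and satisfy $|k|^{|\nu|}|\partial^\nu\psi_i|\le C_\nu\psi$. Here we use $\min\delta>0$. Thus $\lambda M$ and $(1+\psi)M$ satisfy the multiplier theorem uniformly in $\lambda\ge1$. This proves (B.7) for frozen coefficients.

For the general case, choose finitely many smooth $\chi_i\ge0$ on $[0,T]\times\mathbb T$ with $\sum_i\chi_i^p=1$. Let the coefficients of $\mathcal L$ vary by at most $\varepsilon$ on each support, and let $\mathcal L_i$ be frozen at a point of that support. Pointwise,

$$|\chi_i(\mathcal L-\mathcal L_i)\eta|\le C\varepsilon\chi_i\Big(|D\eta|+\sum_{j,l}|G_j\nabla_l\eta|\Big).$$

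The commutators of $\chi_i$ with $\partial_t$, $D$, and $G_j\nabla_l$ are bounded by $C_\varepsilon\|\eta\|_{(1)}$. This follows from (B.3), the discrete product rule, and the identity $D(\chi\eta)=\chi D\eta+\eta D\chi+\Gamma(\chi,\eta)$.

Apply the frozen estimate to each $\chi_i\eta$, sum the $p$th powers, and use (B.4). The result is

$$\lambda[\eta]+[\eta]_{(2)}\le C[\partial_t\eta-\mathcal L\eta]+C\varepsilon[\eta]_{(2)}+C_\varepsilon[\eta]_{(1)} .$$

Choose $\varepsilon$ small, then apply (B.6), and finally choose $\lambda_0$ large. ∎

### B.3 The Nonlinear Remainder.

**Lemma B.4.** *If $X=X(\eta)\le\zeta$, then*

$$\|F(t,\phi+\eta)-\partial_t\phi-\mathcal L\eta\|\le C(\sigma+\zeta^2)+C\|\eta\|_{(1)}+C(\zeta+X/\zeta)\|\eta\|_{(2)} . \tag{B.8}$$

*Proof.* Write

$$\Phi=(\phi,(\nabla_z\phi)_{z\in S}),\qquad Z=(\eta,(\nabla_z\eta)_{z\in S}),\qquad Z'=(\eta,Y^{\nabla^a\eta}),\qquad E=Z-Z' .$$

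Each component of $E$ is $a$ times a fixed linear combination of translates of the $\nabla_j\nabla_l\eta$. Lemma B.2 gives

$$\|E\|\le C\frac\sigma\zeta\|\eta\|_{(2)},\qquad \|HE\|\le Ca\|\eta\|_{(2)},\qquad \|G_jE\|\le C\zeta\|\eta\|_{(2)} . \tag{B.9}$$

Moreover, $|Z|+|Z'|\le CX$ and $\|Z\|\le C\|\eta\|_{(1)}$, and (B.5) holds with $Z$ in place of $\nabla^a\eta$.

*The centroid term.* By (B.1), $\mathcal U(a,\Phi+Z')=O(a)$. Lemma B.1 then gives

$$u=O(a)+\ell'E+O(X|E|),$$

where $\ell'(r)$ is the derivative of $\mathcal U(a,\cdot)$ at $\Phi(r)$ and is Lipschitz in $r$. From (B.3) and (B.9),

$$\frac\zeta\sigma\|Hu\|\le C\zeta^2+C(\zeta^2+\sigma+X)\|\eta\|_{(2)} .$$

*Consistency.* The function $q^0=\mathcal Q(a,\Phi)$ is defined for all $r\in\mathbb R^d$. By Lemma B.1 and (B.1), it has a uniformly Lipschitz gradient and equals $Q+O(a)$ in $C^1$. Taylor expansion yields

$$\delta q^0D\phi+\Gamma(q^0,\phi)=\tfrac\delta2Q\Delta\phi+A\nabla Q+O(\sigma)=\partial_t\phi+O(\sigma).$$

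*The perturbation.* Write $\tilde q=q-q^0=\ell Z+\hat q$, where $\ell(r)$ is the derivative of $\mathcal Q(a,\cdot)$ at $\Phi(r)$. Lemma B.1 shows that $\ell$ is Lipschitz, that $|\tilde q|\le C|Z|$, and that

$$\begin{aligned}|\tilde q(r+x)-\tilde q(r)|&\le C|x||Z(r)|+C|Z(r+x)-Z(r)|,\\ |\hat q(r+x)-\hat q(r)|&\le C|x||Z(r)|+CX|Z(r+x)-Z(r)|.\end{aligned} \tag{B.10}$$

The terms of (B.2) not yet considered are

$$\delta qD\eta+\delta\tilde qD\phi+\Gamma(q^0,\eta)+\Gamma(\tilde q,\eta)+\Gamma(\tilde q,\phi).$$

In the rest of the proof, error terms are measured in $\|\cdot\|$.

The first term is $\delta QD\eta+O((a+X)\|\eta\|_{(2)})$. The second and third are $O(\|\eta\|_{(1)})$. For the fourth, combine $|\eta(r+x)-\eta(r)|\le CX|x|$ with (B.10) and (B.5):

$$\|\Gamma(\tilde q,\eta)\|\le CX\sigma^{-2}\sum_xh(x)|x|\Big(|x|+\frac\sigma\zeta\Big)\|\eta\|_{(2)}\le C\frac X\zeta\|\eta\|_{(2)} .$$

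Expanding $\phi$ in the fifth term gives

$$\Gamma(\tilde q,\phi)=\sum_j(G_j\tilde q)\,Ae_j+O(\|\eta\|_{(1)}).$$

Since $G_j$ annihilates constants, the second line of (B.10) and (B.5) give

$$\|G_j\hat q\|\le C\|\eta\|_{(1)}+C(X/\zeta)\|\eta\|_{(2)} .$$

By (B.3) and (B.9),

$$G_j(\ell Z)=\ell\,G_jZ'+O\big(\|\eta\|_{(1)}+\zeta\|\eta\|_{(2)}\big).$$

Finally, differentiating (B.1) shows that $\ell(0,Y^B)=bQ\operatorname{tr}(A^{-1}B)+O(a|B|)$ for every matrix $B$. Hence

$$\ell\,G_jZ'=bQ\sum_l(A^{-1}G_j\nabla_l\eta)_l+O\big(\|\eta\|_{(1)}+a\|\eta\|_{(2)}\big).$$

The principal terms add up to $\mathcal L\eta$, and every error is bounded by the right side of (B.8). ∎

### B.4 The Stochastic Iteration.

Let $w^j$ be the state at time $j\tau$. Let $j^*$ be the first index with $j\tau\le T$ and $X(w^j-\phi(j\tau))>\zeta$, or $\infty$ if there is none. Before $j^*$, each step moves each weight by at most $C\epsilon_0\sigma$. Consider the martingale

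$$M^j=\sum_{i<\min(j,j^*)}\big(w^{i+1}-w^i-\tau F(i\tau,w^i)\big).$$

Up to time $T$, the squared bounds on its increments sum, in each coordinate, to at most

$$C\epsilon_0^2\sigma^2T/\tau=CT\epsilon_0N\le Cn^{-7}.$$

By the maximal Azuma–Hoeffding inequality, $\max_{j,r}|M_r^j|\le n^{-3}$ except with probability $2dNe^{-n/C}\le e^{-\sqrt n}$. We work on this event.

On $[0,T^*]$, where $T^*=\min(T,j^*\tau)$, let $\tilde w$ be the continuous path that starts at $w^0$ and has velocity $F(i\tau,w^i)$ between times $i\tau$ and $(i+1)\tau$. Then $\tilde w(j\tau)=w^j-M^j$.

For the weights under consideration, (B.2) and Lemma B.1 show that $|F|\le C/\sigma\le Cn$. They also show that $F$ is Lipschitz in $(t,w)$, in the maximum norm, with constant $C/(a\sigma)\le Cn^2$. Hence $\tilde w$ stays within $Cn^{-3}$ of the current iterate, and

$$\partial_t\tilde w=F(t,\tilde w)+O(1/n).$$

Put $\eta=\tilde w-\phi$, $\varrho=\sigma+\zeta^2$, and $x_n=\sqrt{\zeta\varrho}$. Then $1/n\le\varrho\le x_n$, and

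$$\zeta/\varrho\ge\tfrac12n^{\min(\gamma,1-2\gamma)},\qquad x_n/\zeta\to0. \tag{B.11}$$

Suppose that $X(\eta)$ first reaches $x_n$ at a time $t_1\le T^*$. On $[0,t_1]$, Lemmas B.3 and B.4 give

$$\lambda[\eta]+[\eta]_{(2)}\le C\varrho+C[\eta]_{(1)}+o(1)[\eta]_{(2)} .$$

By (B.6), a large $\lambda$ independent of $n$ allows us to absorb the last two terms. Therefore

$$\int_0^{t_1}\|\eta\|_{(1)}^p\,dt\le C\varrho^p .$$

On the other hand, $\eta$ and $\nabla^a\eta$ vanish initially and change at speed at most $Cn^2$. At some neuron, then, $|\eta|+|\nabla^a\eta|\ge x_n/2$ throughout a subinterval of $[0,t_1]$ of length $x_n/(Cn^2)$. This gives $x_n^{p+1}n^{-d-2}\le C\varrho^p$, and hence

$$(\zeta/\varrho)^{p/2}\le Cn^{d+3}.$$

For large $n$, this contradicts (B.11) and the choice of $p$.

Thus $X(\eta)<x_n$ on $[0,T^*]$. For $j\tau\le T^*$, it follows that

$$X(w^j-\phi(j\tau))\le x_n+Cn^{-2}<\zeta .$$

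Hence $j^*=\infty$, which is (4.7) and completes the proof. ∎
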